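# Oversampling and the Large Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best constant in the $L_2$ large sieve for bandlimited functions when the spacing $\delta$ is a fraction $s\le 1/4$ of the Nyquist interval. We show that it is at most $\delta^{-1}(1+\beta)$, where $\pi\beta=\tan\varphi-\varphi$ and $\cos\varphi=\sin(\pi s)/(\pi s)$, with equality along a sequence $s\to0$. In the same range there is a companion lower bound for sets with gaps at most $\delta$. It follows that the limiting coefficient of the cubic term in the Bombieri–Davenport inequality, which its authors placed between $1/12$ and $270$, is $\pi^2/(9\sqrt3)$. We also find the next term of the best constant as $s\to0$. Its coefficient is a periodic function of $1/s$ which fails to be differentiable on a dense set.

**Key Words and Phrases.** Large Sieve. Entire Functions of Exponential Type. Boxcar Deconvolution. Irregular Sampling. Real Zeros.

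## 1 Introduction

The large sieve compares the samples of a bandlimited function on a separated set with its total energy. Write $B_p(\Omega)$ for the functions in $L_p(\mathbf R)$ whose transform $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ vanishes off $[-\Omega,\Omega]$, and put $W=\Omega/\pi$. If the points $\lambda_j$ are at least $\delta$ apart, then

$$\delta\sum_j|f(\lambda_j)|^2\le C\int|f|^2,\qquad f\in B_2(\Omega).\tag{1}$$

The least admissible $C$ depends only on $s=W\delta$; call it $C(s)$. Selberg's bound is $C(s)\le1+s$, with equality when $s$ is an integer; see Montgomery [10]. Our subject is the oversampled case, where $s$ is small.

Two bounds are available there. Donoho and Logan [4] obtain (1) by writing $f$ as a convolution with a kernel supported on an interval of length $\delta$. Their Lemma 10 finds the best kernel for $s<1$; for general $s$ see Littmann [9]. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, that kernel gives

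$$C(s)\le\frac{2}{1+\operatorname{sinc}s}=1+\frac{\pi^2}{12}s^2+O(s^4).\tag{2}$$

(We have restored a factor $1/2$ missing from formula (31) of the technical report.) Earlier, Bombieri and Davenport [3] treated trigonometric polynomials with $n$ terms. For $n\delta\le1/4$ they obtained the factor $1+270(n\delta)^3$, and they showed that $270$ cannot be replaced by $1/12$. We know of no later narrowing of this gap.

For $L_1$, Donoho and Logan use a different kernel, the boxcar, and they compute the norm of its inverse; compare Husain and Littmann [8]. Now $|f|^2$ is itself a bandlimited $L_1$ function, so their $L_1$ theorem applies to it. The result, $C(s)\le1/\operatorname{sinc}s$, is worse than (2). But it makes no use of the sign of $|f|^2$. This suggests a question: *what is the $L_1$ norm of the inverse boxcar on nonnegative functions?*

Define $\varphi\in(0,\pi/2)$ and $\beta=\beta(s)$ by

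$$\cos\varphi=\operatorname{sinc}s,\qquad \beta=\frac{\tan\varphi-\varphi}{\pi}=\frac{\pi^2}{9\sqrt3}\Big(s^3+\frac{\pi^2}{10}s^5+O(s^7)\Big).\tag{3}$$

We show that for $s\le1/4$ the answer is $1+2\beta$, and deduce that

$$C(s)\le1+\beta(s),\qquad 0<s\le1/4.\tag{4}$$

At $s=1/4$ this is about $1.0105$, against $1.0525$ from (2). Equality holds in (4) whenever $(1-\varphi/\pi)/s$ is an integer. So (4), like Selberg's bound, is a smooth curve meeting the true constant infinitely often. Between the meeting points the constant has an arithmetic structure. With $\{\cdot\}$ the fractional part, let

$$R(\alpha)=\sum_{k=1}^\infty\frac{\{k\alpha\}(1-\{k\alpha\})}{k^2}.$$

Then, as $s\to0$,

$$C(s)=1+\frac{\pi^2}{9\sqrt3}\left[s^3+\Big(\frac{\pi^2}{10}-6R\Big(\frac1s-\frac1{\sqrt3}\Big)\Big)s^5\right]+o(s^5).\tag{5}$$

The restriction $s\le1/4$ comes from two error estimates, Lemmas 6 and 7. We do not know whether (4) holds for all $s<1$.

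Section 2 gives the consequences for sampling. Section 3 reduces (4) to the question about the boxcar, which section 4 answers. Section 5 contains the cases of equality and the proof of (5). Section 6 returns to trigonometric polynomials, and section 7 collects the numerical estimates.

## 2 Sampling and Signal Recovery

Theorem 2 below is two-sided, so it controls dense sets as well as separated ones.

**Corollary 1** *Let $s=W\delta\le1/4$ and $f\in B_2(\Omega)$. If the $\lambda_j$ are at least $\delta$ apart, then*

$$\delta\sum|f(\lambda_j)|^2\le(1+\beta)\int|f|^2.\tag{6}$$

*If instead $0<\lambda_{j+1}-\lambda_j\le\delta$ for all $j\in\mathbf Z$, and $\lambda_j\to\pm\infty$ as $j\to\pm\infty$, then*

$$\delta\sum|f(\lambda_j)|^2\ge(1-\beta)\int|f|^2.\tag{7}$$

For (6), apply Theorem 2 to counting measure, with $\mu_-=0$ and $\mu_+=1$. For (7), the closed intervals of length $\delta$ centered at the $\lambda_j$ cover the line. Pass to a minimal subcover. It covers each point once or twice, so we may take $\mu_-=1$ and $\mu_+=2$.

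Suppose a signal $b\in B_2(\Omega)$ is observed at separated times with gaps at most $\delta\le1/(4W)$, and that the errors $n_j$ satisfy $\delta\sum|n_j|^2\le\epsilon^2$. By (7), unweighted least squares recovers $b$ with $L_2$ error at most $(1-\beta)^{-1/2}\epsilon$. At $s=1/4$ the constant in (7) exceeds $0.989$. Gröchenig's weighted sampling inequality [6], which holds in the wider range $s<1$, gives the constant $(1-s)^2=0.5625$ there.

## 3 Concentration in $L_2$ Norm

**Theorem 2** *Let $s=W\delta\le1/4$, and let $\mu$ be a positive measure with $\mu_-\le\mu[t,t+\delta]\le\mu_+<\infty$ for almost every $t$. For nonzero $f\in B_2(\Omega)$,*

$$\mu_--\beta(\mu_+-\mu_-)\ \le\ \frac{\delta\int|f|^2d\mu}{\int|f|^2}\ \le\ \mu_++\beta(\mu_+-\mu_-).$$

By scaling we take $\Omega=\pi$ through section 5, so that $s=\delta$. The symbol $\|\cdot\|$ denotes the $L_2$ norm, and $G_\pm=\max(\pm G,0)$.

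We invert the boxcar as in [4, Lemma 9], but write the inverse in its classical Abel–Plana form. Let $X$ have the logistic density $e^{-x}(1+e^{-x})^{-2}$, which is at most $e^{-|x|}$, and put $Y=\delta X/(2\pi)$. Then

$$\mathbf E\,e^{\omega Y}=\frac{\delta\omega/2}{\sin(\delta\omega/2)},\qquad|\omega|<2\pi/\delta.\tag{8}$$

For $F$ entire of type at most $2\pi$, define $F^*(t)=\mathbf E\,F(t+iY)$. If $F$ is the entire extension of $|f|^2$, then $\int|F(t+iy)|dt\le e^{2\pi|y|}\|f\|^2$. So $F^*$ is real and integrable, and Fourier transformation gives

$$\delta F(t)=\int_{t-\delta/2}^{t+\delta/2}F^*,\qquad\int F^*=\int F.\tag{9}$$

The model case is $F=\sin^2\pi t$. Here $F^*=\frac12(1-A\cos2\pi t)$, where $A=1/\operatorname{sinc}\delta$. This is negative exactly within distance $r=\varphi/(2\pi)$ of the integers, and its negative part has mean $\beta/2$. Put $\kappa=r(\delta^2-4r^2)/6$. We check in section 7 that for $\delta\le1/4$,

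$$0.286\,\delta\le r\le\delta/\sqrt{12},\qquad\text{and hence}\quad\kappa\ge\delta^3/32.\tag{10}$$

**Theorem 3** *Let $\delta\le1/4$, $f\in B_2(\pi)$, and $G=(|f|^2)^*$. Then*

$$\int G_-\le\beta\|f\|^2.\tag{11}$$

*If $f\ne0$ is real and has only real zeros $z$, then $D=2\pi^2\|f\|^2-\sum_zf'(z)^2$ is nonnegative, and*

$$\int G_-\le\beta\|f\|^2-(1-4\delta)\kappa D.\tag{12}$$

By (9), inequality (11) says that $\int|G|\le(1+2\beta)\int|f|^2$. It also yields Theorem 2. Indeed,

$$\delta\int|f|^2d\mu=\int G(t)\,\mu[t-\delta/2,t+\delta/2]\,dt.$$

The right side lies between $\mu_-\int G-(\mu_+-\mu_-)\int G_-$ and $\mu_+\int G+(\mu_+-\mu_-)\int G_-$.

## 4 Deconvolution of a Square

We first reduce (11) to (12). By the Fejér–Riesz–Akhiezer theorem [2, Chapter 7], a nonzero nonnegative element of $B_1(2\pi)$ equals $|E|^2$ on the line, where $E\in B_2(\pi)$ satisfies $E(\zeta)\ne0$ and $|E(\bar\zeta)|\le|E(\zeta)|$ for $\operatorname{Im}\zeta>0$. Write $E=f_1+if_2$ with $f_1,f_2$ real on the line. By the maximum principle, $\overline{E(\bar\zeta)}/E(\zeta)$ is either constant or of modulus less than 1 in the upper half plane. In both cases each $f_i$ vanishes identically or has only real zeros. We have

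$$|f|^2=f_1^2+f_2^2,\tag{13}$$

and negative parts are subadditive, so (12) implies (11).

For the rest of this section, $\delta\le1/4$ and $f\ne0$ is real with only real zeros, counted with multiplicity. For each zero $z$ put

$$g_z(t)=f(z+t)/t,\qquad h_z(t)=g_z(t)-f'(z)\operatorname{sinc}t.$$

Both lie in $B_2(\pi)$, and $h_z(0)=0$. By the sampling theorem,

$$\|h_z\|^2=\|g_z\|^2-f'(z)^2=\sum_{k\ne0}k^{-2}f(z+k)^2.\tag{14}$$

Two nonnegative quantities measure the distance of $f$ from a sinusoid of frequency $\pi$:

$$D_1=\sum_z\|h_z\|^2,\qquad D_2=\pi^2\|f\|^2-\|f'\|^2.$$

The first lemma is an integrated form of Laguerre's identity for $f'^2-ff''$.

**Lemma 4** *Let $m$ be even and continuous on $[-\pi,\pi]$, and put $M(\xi)=2\xi\int_0^\xi m$. Then*

$$\sum_z\int m\,|\hat g_z|^2=\int M\,|\hat f|^2.$$

*In particular $\sum_z\|g_z\|^2=2\|f'\|^2$, and $D=D_1+2D_2$.*

**Proof.** Hadamard's factorization gives

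$$\sum_z\frac{f(t)f(t+x)}{(t-z)(t+x-z)}=\frac{f'(t)f(t+x)-f(t)f'(t+x)}{x}.$$

At $x=0$ the terms are nonnegative and the right side is $f'^2-ff''$. Integration in $t$ gives the case $m=1$. By Cauchy–Schwarz we may then integrate termwise for every $x$, and Parseval's relation gives the case $m(\xi)=\cos x\xi$. Uniform approximation gives the general case. The formula for $D$ follows from (14). ∎

The next lemma would finish the proof if $G$ were negative exactly where the model case suggests.

**Lemma 5** *We have*

$$-\sum_z\int_{z-r}^{z+r}G\ \le\ \beta\|f\|^2-\kappa D.$$

**Proof.** Put $\zeta=t+iY$ and

$$K(\omega)=\int_{-r}^r\mathbf E\,e^{i\omega\zeta}dt=\frac{\delta\sin r\omega}{\sin(\delta\omega/2)}=2r\prod_{n\ge1}\frac{1-(r\omega/\pi n)^2}{1-(\delta\omega/2\pi n)^2}.\tag{15}$$

Since $r<\delta/2$, every factor has nonnegative Taylor coefficients. Hence $K''\ge K''(0)=\kappa$ on $[-2\pi,2\pi]$. Also $K(2\pi)-K(0)=\beta$.

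Now $G(z+t)=\mathbf E\,\zeta^2g_z(\zeta)^2$, and $g_z$ is real. With frequency integrals over $[-\pi,\pi]$, this gives

$$\begin{aligned}-\int_{z-r}^{z+r}G&=\frac1{4\pi^2}\iint K''(\xi-\eta)\,\hat g_z(\xi)\overline{\hat g_z(\eta)}\,d\xi\,d\eta\\&=\frac1{2\pi}\int m|\hat g_z|^2-\frac1{8\pi^2}\iint K''(\xi-\eta)|\hat g_z(\xi)-\hat g_z(\eta)|^2d\xi\,d\eta\\&\le\frac1{2\pi}\int m|\hat g_z|^2-\kappa\|h_z\|^2,\end{aligned}$$

where $m(\xi)=\frac1{2\pi}\int K''(\xi-\eta)d\eta\ge\kappa$.

For this $m$ we have $M(\pi)=K(2\pi)-K(0)=\beta$, and $M'(\xi)\ge4\kappa\xi$ on $[0,\pi]$. Thus $M(\xi)\le\beta-2\kappa(\pi^2-\xi^2)$. Sum over $z$ and apply Lemma 4. ∎

It remains to show that the term $\kappa D$ pays for the displacement of the negative set. We treat points near the zeros and far from them separately.

**Lemma 6** *For each zero $z$,*

$$\int_{z-\delta/2}^{z+\delta/2}G_-\ \le\ -\int_{z-r}^{z+r}G+\tfrac12\delta^5\|h_z\|^2.$$

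**Proof.** Take $z=0$, and write $a=f'(0)$ and $h=h_0$. Then $f=a\pi^{-1}\sin\pi t+th$, so $G=a^2G_0+2aG_1+G_2$, where

$$G_0=\frac A{\pi^2}\sin\pi(t-r)\sin\pi(t+r),\qquad G_1=(\pi^{-1}th\sin\pi t)^*,\qquad G_2=(t^2h^2)^*.$$

Let $|t|\le\delta/2$, so that $|t-r|+|t+r|\le\delta$. The function $-\log\operatorname{sinc}$ is convex on $[0,1)$ and vanishes at 0, so it is superadditive. Therefore $\operatorname{sinc}(t-r)\operatorname{sinc}(t+r)\ge1/A$. Thus $G_0$ has the sign of $t^2-r^2$, and $|G_0|\ge|t^2-r^2|$. In section 7 we show that

$$|G_1(t)|\le\gamma:=0.133\,\delta^3\|h\|,\qquad\int_{-\delta/2}^{\delta/2}|G_2|\le0.15\,\delta^5\|h\|^2.\tag{16}$$

The quantity to be bounded is

$$\int_{|t|<r}G_++\int_{r<|t|<\delta/2}G_-\ \le\ \int\big(2|a|\gamma-a^2|t^2-r^2|\big)_+dt+\int_{-\delta/2}^{\delta/2}|G_2|.$$

The set where $|t^2-r^2|<y$ has measure $2\sqrt{r^2+y}-2\sqrt{(r^2-y)_+}\le2\sqrt2\,y/r$. Integrating in $y$, we see that the first integral on the right is at most $4\sqrt2\,\gamma^2/r$, whatever the value of $a$. By (10) this is at most $0.35\,\delta^5\|h\|^2$. ∎

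**Lemma 7** *Let $T$ be the set of points farther than $\delta/2$ from every zero. Then*

$$\int_TG_-\le\tfrac14\delta^4D_2.$$

**Proof.** Write $f(t+iy)=P_y(t)+iQ_y(t)$ with $P_y,Q_y$ real, and put $u=\mathbf E\,P_Y$. Then

$$G=\mathbf E(P_Y^2-Q_Y^2)\ge u^2-\mathbf E\,Q_Y^2.$$

Define $U,V$ by $f(t\pm\delta/2)=U(t)\pm V(t)$. On $T$ these two values have the same sign, so $|V|\le|U|$. Put

$$\rho=AU-u,\qquad\tau=\Big(\mathbf E\Big[Q_Y-\frac{\sinh\pi Y}{\sin(\pi\delta/2)}V\Big]^2\Big)^{1/2}.$$

Both vanish for sinusoids of frequency $\pi$. In section 7 we show that

$$\|\rho\|\le1.91\,\delta^2\sqrt{D_2}/\pi,\qquad\|\tau\|\le0.66\,\delta^3\sqrt{D_2}/\pi.\tag{17}$$

By (8), $\mathbf E\sinh^2\pi Y=(A-1)/2$. With $x=\pi\delta$,

$$\frac{A-1}{2A^2\sin^2(x/2)}=\frac{(x-\sin x)\cot(x/2)}{x^2}\le\frac13.$$

So on $T$ we have

$$(\mathbf E\,Q_Y^2)^{1/2}\le A|V|/\sqrt3+\tau\le(|u|+w)/\sqrt3,\qquad w=|\rho|+\sqrt3\,\tau.$$

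Consequently $-G\le(|u|+w)^2/3-u^2\le w^2/2$ there. By (17), $\|w\|\le2.2\,\delta^2\sqrt{D_2}/\pi$, and $2.2^2/(2\pi^2)<1/4$. ∎

Adding Lemmas 5, 6 and 7, we get

$$\int G_-\le\beta\|f\|^2-\kappa D+\tfrac12\delta^5D_1+\tfrac14\delta^4D_2.$$

For $\delta\le1/4$ the last two terms total at most $\delta^4D/8\le4\delta\kappa D$. This proves (12), and with it Theorems 2 and 3.

## 5 Optimality

### 5.1 Cases of equality

Fix a real nonzero Schwartz function $\phi\in B_2(\pi)$. The functions

$$f_\epsilon(t)=\phi(\epsilon t)\sin\pi(1-\epsilon)t$$

lie in $B_2(\pi)$, and $\|f_\epsilon\|^2$ is of order $1/\epsilon$. Moreover $(f_\epsilon^2)^*$ differs from $\frac12\phi(\epsilon t)^2(1-A\cos2\pi(1-\epsilon)t)$ by $O(1)$ in $L_1$. So the constant in (11) is best possible for every $\delta\le1/4$.

For the large sieve there is a further requirement: intervals of length $\delta$ must tile the set where $G>0$.

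**Lemma 8** *Let $\delta\le1/4$. If $k\delta+2r=1$ for an integer $k$, then $C(\delta)=1+\beta$. If $k\delta-2r=1$ for an integer $k$, the constant in (7) is best possible.*

By continuity, the first equation has a root $\delta<1/4$ for each $k\ge4$, and the second has one for each $k\ge5$.

**Proof.** Take blocks of $k$ points at spacing $\delta$, centered at the points $(j+\frac12)/(1-\epsilon)$, $j\in\mathbf Z$. The gap between blocks tends to $\delta\pm2r$ as $\epsilon\to0$. So for small $\epsilon$ the set is admissible in (6) or (7) respectively. Moreover,

$$\frac{\delta\sum f_\epsilon(\lambda)^2}{\|f_\epsilon\|^2}\to2\delta\sum_{i=1}^k\cos^2\pi\delta\Big(i-\frac{k+1}2\Big)=k\delta+\frac{\delta\sin k\pi\delta}{\sin\pi\delta}=1\pm\beta.\qquad∎$$

### 5.2 The next term

For other $\delta$, blocks of two sizes must be mixed, and the zeros of $f$ must move to accommodate them. A Beatty sequence gives the best mixture to the order considered here, as in Hubbard's ground states for one-dimensional lattice gases [7].

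**Theorem 9** *As $s\to0$, the best constant $C(s)$ in (1) satisfies (5).*

The function $R$ is continuous, has period 1, and vanishes only at the integers. Up to sign and an additive constant it is a Bernoulli series studied in [1]. It is not differentiable at any reduced fraction $a/b$. Indeed, in its second difference with step $h\downarrow0$, the terms with $b\mid k$ contribute $(2/b+o(1))h\log(1/h)$, and the others contribute $O(h)$.

Put $\alpha=(1-2r)/\delta=1/\delta-1/\sqrt3+O(\delta^2)$. Since $\kappa\sim\delta^3/(18\sqrt3)$, the theorem follows from (3) and the next two lemmas. Both use the Fourier series

$$\pi^2-\xi^2=\sum_{k\ne0}k^{-2}\,|e^{ik\xi}-(-1)^k|^2,\qquad|\xi|\le\pi.\tag{18}$$

**Lemma 10** *As $\delta\to0$,*

$$C(\delta)\ge1+\beta-12\pi^2\kappa\delta^2R(\alpha)-O(\delta^6).$$

**Proof.** The function $C(\delta)/\delta$ is nonincreasing, and $\alpha$ is rational for a dense set of $\delta$. So we may assume that $q\alpha\in\mathbf Z$ for some even $q$, provided our estimates are uniform in $q$. Write $\langle\cdot\rangle$ for the average over $j$ modulo $q$. Error terms for sequences are meant in mean square.

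Put $u_j=\langle\{j\alpha\}\rangle-\{j\alpha\}$ and $z_j=j+\delta u_j$. Then

$$z_{j+1}-z_j-2r=\delta\big(\lfloor(j+1)\alpha\rfloor-\lfloor j\alpha\rfloor\big).$$

So each $[z_j+r,z_{j+1}-r]$ is tiled by intervals of length $\delta$. Their centers are our points $\lambda$.

We seek $f=\sin\pi t+p(t)$ vanishing at every $z_j$. Here $p$ is real and lies in the span of $\cos\pi t$ and the $e^{2\pi int/q}$ with $|n|<q/2$. Such a $p$ can take arbitrary $q$-periodic real values on $\mathbf Z$, and $\langle p^{(l)}(j)^2\rangle\le\pi^{2l}\langle p(j)^2\rangle$. As in Duffin and Eachus [5], Taylor's series gives

$$\langle(p(z_j)-p(j))^2\rangle^{1/2}\le(e^{\pi\delta}-1)\langle p(j)^2\rangle^{1/2}.$$

For small $\delta$, a Neumann series therefore provides the required $p$, with

$$p(j)=-(-1)^j\pi\delta u_j+O(\delta^2).$$

Since $\langle u_j\rangle=0$, the coefficient of $\cos\pi t$ in $p$ is $O(\delta^2)$.

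Let $I_0=\langle p(j)^2\rangle$ and $I_1=\langle p'(j)^2\rangle$. The mean of $f^2$ over a period is $\frac12+I_0+O(\delta^4)$. Also

$$f'(z_j)=(-1)^j\pi\big(1-\tfrac12\pi^2\delta^2u_j^2\big)+p'(j)+\delta u_jp''(j)+O(\delta^3).$$

We have $\langle(-1)^jp'(j)\rangle=0$ and $\langle p(j)p''(j)\rangle=-I_1+O(\delta^4)$. Hence

$$\langle f'(z_j)^2\rangle=\pi^2-\pi^2I_0+3I_1+O(\delta^3).$$

The sequence $u_{j+k}-u_j$ has mean zero and takes only the values $-\{k\alpha\}$ and $1-\{k\alpha\}$. Its mean square is therefore $\{k\alpha\}(1-\{k\alpha\})$, and (18) gives

$$\pi^2I_0-I_1=2\pi^2\delta^2R(\alpha)+O(\delta^3).$$

Expand $K(\omega)=\sum c_n\omega^{2n}$. Then $c_1=\kappa/2$, and $\sum_{n\ge2}c_n(2\pi)^{2n}=\beta-2\pi^2\kappa=O(\delta^5)$. With $F=f^2$, Leibniz's rule shows that, uniformly in $n\ge1$,

$$(-1)^{n+1}\langle F^{(2n)}(z_j)\rangle=(\tfrac12+O(\delta))(2\pi)^{2n}.$$

By (9), the excess of $\delta\sum F(\lambda)$ over $\int F$, per unit length, is

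$$-\Big\langle\int_{z_j-r}^{z_j+r}F^*\Big\rangle=\sum_{n\ge1}(-1)^{n+1}c_n\langle F^{(2n)}(z_j)\rangle=\kappa\langle f'(z_j)^2\rangle+\tfrac12(\beta-2\pi^2\kappa)+O(\delta^6).$$

Division by the mean of $F$ gives $\beta-6\kappa(\pi^2I_0-I_1)+O(\delta^6)$, as required. To return to $B_2(\pi)$, sample $f((1-\epsilon)t)\phi(\epsilon t)$ at the points $\lambda/(1-\epsilon)$ and let $\epsilon\to0$. ∎

**Lemma 11** *As $\delta\to0$,*

$$C(\delta)\le1+\beta-12\pi^2\kappa\delta^2R(\alpha)+o(\delta^5).$$

**Proof.** By (13) we may take $f$ real, with only real zeros, and $\|f\|=1$. Let $L$ be the union of the intervals of length $\delta$ centered at the $\lambda_j$. Let $Z$ be the symmetric difference of $L$ and $\{G>0\}$. By (9) and (12),

$$\delta\sum f(\lambda_j)^2=\int_LG\le1+\beta-(1-4\delta)\kappa D-\int_Z|G|.$$

Since $R$ is bounded, there is nothing to prove unless $D=O(\delta^2)$ and $\int_Z|G|=O(\delta^5)$. Assuming these bounds, we show that $D\ge(12\pi^2R(\alpha)-o(1))\delta^2$.

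Fix a positive integer $J$; constants may depend on it. Put $w_z=f'(z)^2$. Call a zero *regular* if $w_z>0$ and $\|h_z\|^2\le\delta w_z$. Uniformly over regular zeros,

$$f(z+\zeta)/f'(z)\to\pi^{-1}\sin\pi\zeta\qquad(\delta\to0)\tag{19}$$

on compact sets, and the left side is $O(|\zeta|e^{\pi|\operatorname{Im}\zeta|})$ everywhere. In particular, for small $\delta$, regular zeros are at least $1/2$ apart.

Call a regular zero *good* if the integral of $|G|$ over $Z\cap[z-J-\frac12,z+J+\frac12]$ is at most $\delta^4w_z$. The sum of $w_z$ over all other zeros is $O(\delta)$. Hence $\sum'w_z=2\pi^2+O(\delta)$, where $\sum'$ runs over the good zeros.

*The gaps are quantized.* Let $z$ be good. By (19), the zeros in its window are simple zeros $z_k=z+k+o(1)$, $|k|\le J$. In this window, Taylor expansion gives

$$G=f^2-\tfrac1{12}\delta^2(f'^2+ff'')+O(\delta^4w_z).$$

Thus $G(z_k+\delta y)/(\delta^2w_z)\to y^2-1/12$ for bounded $y$. Outside fixed multiples of $\delta$ around the $z_k$, we have $G\ge\delta^2w_z$. Since $z$ is good, $Z$ has measure $o(\delta)$ in the window. So there $L$ agrees, up to measure $o(\delta)$, with the complement of $\bigcup_k(z_k-r,z_k+r)$.

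An interval of length $\delta$ containing $z_k$ would cover at least half of $(z_k-r,z_k+r)$. Hence $z_k\notin L$, and the measure of $L$ between $z$ and $z_k$ is a multiple of $\delta$. Putting $x_k=(z_k-z-k)/\delta$, we conclude that

$$\operatorname{dist}(x_k+k\alpha,\mathbf Z)=o(1),\qquad f(z+k)=(-1)^{k+1}f'(z)\,\delta x_k\,(1+o(1)).\tag{20}$$

By (14), $\sum_zf(z+k)^2=O(\delta^2)$, and so $\sum'w_zx_k^2=O(1)$.

*The mean displacement vanishes.* Let $1\le k\le J$. Apply Lemma 4 with $m(\xi)=\cos k\xi$, for which $|M(\xi)|\le\pi^2-\xi^2$. This gives $|\sum_z\int g_z(t)g_z(t+k)dt|\le D_2$. By the sampling theorem, each integral differs from $g_z(0)(g_z(k)+g_z(-k))$ by at most $\|h_z\|^2$. Hence

$$\sum_zf'(z)\big(f(z+k)-f(z-k)\big)=O(\delta^2).$$

By Cauchy–Schwarz, the zeros which are not good contribute $O(\delta^{3/2})$. So (20) gives $\sum'w_z(x_k-x_{-k})=o(1)$.

*The bound for $D_1$.* Put $\theta=\{k\alpha\}$. Both $y=x_k+\theta$ and $y=-x_{-k}+\theta$ are within $o(1)$ of integers, so both satisfy $y(y-1)\ge-o(1)$. Adding,

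$$x_k^2+x_{-k}^2\ge2\theta(1-\theta)+(1-2\theta)(x_k-x_{-k})-o(1).$$

Multiply by $w_z$, sum over good zeros, and use (20). We obtain

$$\sum\nolimits'\big(f(z+k)^2+f(z-k)^2\big)\ge\big(4\pi^2\theta(1-\theta)-o(1)\big)\delta^2.\tag{21}$$

By (14), $D_1\ge(4\pi^2R_J(\alpha)-o(1))\delta^2$, where $R_J$ is the $J$-th partial sum of $R$.

*The bound for $D_2$.* Put $d_k(t)=f(t+k)-(-1)^kf(t)$. Then $d_k(z)=f(z+k)$, and by (18), $D_2=\sum_{k\ne0}k^{-2}\|d_k\|^2$.

Given small $\epsilon>0$, choose a Schwartz function $\psi$ with $\hat\psi\ge0$, with $\hat\psi=1$ on $[-\pi+\epsilon,\pi-\epsilon]$, and with $\sum_n\hat\psi(\xi+2\pi n)=1$. Then $\psi(0)=1$, and $\psi$ vanishes at the other integers. By (19) and separation, the matrix $(\psi(z-z'))$ over good zeros has absolute row sums $1+o(1)$. By duality,

$$\sum\nolimits'|d(z)|^2\le(1+o(1))\|d\|^2,\qquad d\in B_2(\pi-\epsilon).$$

The part of $d_k$ with frequencies $|\xi|>\pi-\epsilon$ has squared norm at most $k^2\epsilon D_2=O(\epsilon\delta^2)$. By (1), its squared samples at the good zeros also sum to $O(\epsilon\delta^2)$. Since $\epsilon$ is arbitrary and $\|d_k\|=O(\delta)$,

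$$\sum\nolimits'f(z+k)^2\le\|d_k\|^2+o(\delta^2).$$

So (21) also gives $D_2\ge(4\pi^2R_J(\alpha)-o(1))\delta^2$.

Finally, $D=D_1+2D_2$ and $0\le R-R_J\le1/(4J)$. Let $J\to\infty$. ∎

## 6 Trigonometric Polynomials

**Corollary 12** *Let $S(x)=\sum_{k=m+1}^{m+n}a_ke^{2\pi ikx}$ with $n\ge2$. Let the points $x_j$ be at least $\delta$ apart modulo 1, and suppose that $s=(n-1)\delta<1/4$. Then*

$$\sum_j|S(x_j)|^2\le\delta^{-1}\big(1+\beta(s)\big)\sum_k|a_k|^2.\tag{22}$$

*If $(1-\varphi/\pi)/s$ is an integer, equality holds for some nonzero $S$ and some such points.*

**Proof.** Apply (6) to $e^{-\pi i(2m+n+1)x}S(x)\phi(\epsilon x)$, which has type at most $\pi(n-1+\epsilon)$, on the set $\bigcup_j(x_j+\mathbf Z)$. Then let $\epsilon\to0$. For equality take $|S(x)|=|1-e^{2\pi i(n-1)x}|$, and use the blocks of Lemma 8 with $\epsilon=0$, scaled by $1/(n-1)$. ∎

The number $\beta(s)$ is the maximum over $0\le\theta\le1$ of $s(\sin\pi\theta s/\sin\pi s-\theta)$. As in (15), this expression has nonnegative Taylor coefficients in $s$, beginning with $s^3$. So $\beta(s)/s^3$ is increasing, and its value at $1/4$ is less than $0.68$.

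Thus the $270$ of [3] may be replaced by $0.68$ throughout the range $n\delta\le1/4$. Letting $n\to\infty$ in the cases of equality shows that the best coefficient in the limit $n\delta\to0$ is $\pi^2/(9\sqrt3)=0.6331\ldots$.

## 7 Appendix

Throughout, $\delta\le1/4$. We use repeatedly that a power series in $\delta$ with nonnegative coefficients, divided by its leading power, is largest at $\delta=1/4$.

**Proof of (10).** Let $x=\pi\delta\le\pi/4$. The alternating series for sine and cosine give

$$\cos(0.572x)-\frac{\sin x}x\ge x^2(0.003-0.0039x^2-0.0001x^4)>0,$$

$$\frac{\sin x}x-\cos\frac x{\sqrt3}\ge\frac{x^4}{270}-\frac{x^6}{5040}>0.$$

Since $\cos2\pi r=(\sin x)/x$, the bounds on $r$ follow. Then $\kappa\ge0.286\,\delta^3/9>\delta^3/32$.

**Proof of (16).** By (8), $\mathbf E(t+iY)^n=\delta^nb_n(\frac12+t/\delta)$, where $b_n$ is the Bernoulli polynomial. Let $\zeta$ now denote Riemann's function. The Fourier series of $b_n$, together with $\max_{[0,1]}|b_3|=\sqrt3/36$, gives

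$$\max_{[0,1]}|b_n|\le\frac{2\zeta(4)\,n!}{(2\pi)^n}\quad(n\ge3),\qquad\int_0^1|b_n|\le\frac{\sqrt{2\zeta(8)}\;n!}{(2\pi)^n}\quad(n\ge4).$$

We have $h(0)=0$ and $|h^{(j)}(0)|\le\pi^j\|h\|/\sqrt{2j+1}$. So the Taylor coefficients of $h$ are dominated by those of $\|h\|(e^{\pi t}-1)/\sqrt3$. Those of $\sin\pi t$ are dominated by those of $\sinh\pi t$.

For a series $\Phi(t)=\sum c_nt^n$ with $c_n\ge0$,

$$\sum c_n\,n!\,(\delta/2\pi)^n=\int_0^\infty\Phi(\delta x/2\pi)e^{-x}dx.$$

Apply this to the resulting majorants of $\pi^{-1}th\sin\pi t$ and $t^2h^2$. For $|t|\le\delta/2$ we get

$$|G_1(t)|\le\frac{\pi^2\delta\|h\|}{180\sqrt3}\Big[(1-\delta)^{-2}-1-(1-\tfrac\delta2)^{-2}+(1+\tfrac\delta2)^{-2}\Big],$$

$$\int_{-\delta/2}^{\delta/2}|G_2|\le\frac{\sqrt{2\zeta(8)}\,\delta^3\|h\|^2}{6\pi^2}\Big[(1-\delta)^{-3}-2(1-\tfrac\delta2)^{-3}+1\Big].$$

The brackets are at most $4.19\,\delta^2$ and $6.16\,\delta^2$ respectively. This gives (16).

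**Proof of (17).** Put $x=|\xi|/\pi$. A Fourier multiplier bounded by $c\sqrt{1-x^2}$ takes $f$ to a function of norm at most $c\sqrt{D_2}/\pi$.

The multiplier of $\rho$ is $\cos(\delta\xi/2)\,(A-\delta\xi/\sin\delta\xi)$. The function $v/\sin v$ has nonnegative Taylor coefficients, and $1-x^{2n}\le n(1-x^2)$. So this multiplier lies between 0 and

$$\tfrac12A(1-\pi\delta\cot\pi\delta)(1-x^2)\le1.91\,\delta^2(1-x^2).$$

For $\tau$, put $a=\pi\delta/2$ and $v=\pi|Y|$. The multiplier inside the expectation has modulus $|\sinh v\,\sin(xa)/\sin a-\sinh xv|$. We have

$$0\le\sin xa-x\sin a\le\frac{x(1-x^2)a^3}6,\qquad0\le x\sinh v-\sinh xv\le\frac{x(1-x^2)v^2\sinh v}6.$$

The first bound follows by differentiating in $a$, and the second by comparing Taylor coefficients. Since $x\sqrt{1-x^2}\le1/2$, the modulus is at most

$$\frac{\sqrt{1-x^2}}{12}\Big(\frac{a^3}{\sin a}+v^2\Big)\sinh v.$$

Now $a^3/\sin a\le2.54\,\delta^2$, and $(\mathbf E\sinh^2v)^{1/2}=((A-1)/2)^{1/2}\le0.942\,\delta$. The bound $e^{-|x|}$ on the density of $X$ gives

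$$\mathbf E\,v^4\sinh^2v\le\tfrac34\delta^4\big[(1-\delta)^{-5}+(1+\delta)^{-5}-2\big]\le(5.523\,\delta^3)^2.$$

As $(2.54\cdot0.942+5.523)/12<0.66$, Minkowski's inequality and Parseval's relation complete the proof.
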